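# On the Dimension of the Asymmetric Traveling Salesman Polytope with Several Time Windows

Claude

*Autonomous unpublished manuscript*

Let $P_{TW}$ be the convex hull of the Hamiltonian paths of a complete digraph on $n$ nodes that respect given time windows. Ascheuer, Fischetti, and Grötschel found the dimension of $P_{TW}$ and a minimal equation system when the delays satisfy the triangle inequality, $n\ge4$, and a single window is active. We do so for any number of active windows, assuming that the triangle inequality holds and that at least three nodes have no deadline. For every feasible instance satisfying the triangle inequality, we compute a minimal equation system in time $2^\omega$ times a polynomial, plus at most $\omega$ queries to an $\mathcal{NP}$ oracle. Here $\omega$ is the largest number of bounded windows with a common point. Without the queries, the algorithm leaves at most $\omega+1$ candidates for the dimension. For fixed $\omega$, no polynomial algorithm always leaves fewer unless $\mathcal P=\mathcal{NP}$. If the triangle inequality is dropped, one query still suffices for one deadline, whereas for two deadlines it is $\mathcal{NP}$-hard to estimate the dimension within $n/3$.

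**Keywords:** asymmetric traveling salesman problem; time windows; polyhedral theory; minimal equation system

## 1. INTRODUCTION

An instance of the *asymmetric traveling salesman problem with time windows* (ATSP-TW) consists of a complete digraph $G=(V,A)$ on $n$ nodes, a cost and a *delay* $\vartheta_{ij}\ge0$ for each arc, and a *time window* $[r_i,d_i]$ for each node. The delay is the processing time of $i$ plus the setup time from $i$ to $j$. The *release date* $r_i$ and the *deadline* $d_i$ satisfy $0\le r_i\le d_i\le+\infty$, and all finite data are integers. A window other than $[0,+\infty)$ is *active*. A Hamiltonian path is *feasible* if, with waiting permitted, every node can be started inside its window, and one seeks a cheapest feasible path. Most of our results assume the triangle inequality

$$\vartheta_{ij}\le\vartheta_{iv}+\vartheta_{vj}\qquad\text{for all distinct } i,v,j\in V. \tag{1.1}$$

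We study the convex hull $P_{TW}\subset\mathbb R^A$ of the characteristic vectors of the feasible Hamiltonian paths. Deciding whether it is nonempty is strongly $\mathcal{NP}$-complete (Savelsbergh [15]). The polytope was introduced by Ascheuer, Fischetti, and Grötschel [1], who based a branch-and-cut algorithm on it [2]. Assuming (1.1), $n\ge4$, and only one active window, they obtained a minimal equation system and the formula $\dim(P_{TW})=|A|-(|Q|+m+\mu)$ [1, Theorem 3.6]. Here $Q$ is the set of nodes that cannot precede the constrained node, $m$ counts the components of a feasibility graph, and $\mu\in\{0,1\}$ equals 1 when the constrained node cannot come last. They deduced that testing $\dim(P_{TW})=|A|-1$ is strongly $\mathcal{NP}$-complete [1, Theorem 3.7].

Balas et al. [3] studied the related polytope for precedence constraints. Kallehauge et al. [11] determined the dimension of a vehicle routing polytope with time windows, whose vertices may consist of several routes. The affine hull of any polytope can be found from an optimization oracle [7, 16], which for $P_{TW}$ means solving up to $2|A|$ instances of ATSP-TW. We know of no earlier description of the equations of $P_{TW}$ with two or more finite deadlines.

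Our main result, Theorem 3.11, gives a minimal equation system and the dimension for every feasible instance that satisfies (1.1) and has between $1$ and $n-3$ finite deadlines. The release dates are arbitrary. For one deadline, the restriction becomes $n\ge4$ and the theorem of [1] is recovered. The idea of reading equations off the components of a feasibility graph comes from [1]. With several deadlines the graph has to be defined on arcs, and a further family of equations appears.

Section 2 fixes the notation and gives a normal form for valid equations. Section 3 proves the main theorem. Section 4 shows how to compute the system under (1.1), proves a matching hardness result, and examines what survives without (1.1). Section 5 contains closing remarks.

## 2. NOTATION AND MODELING

For node sets $X$ and $W$, we write $(X:W)$ for the set of arcs from $X$ to $W$, and $A(W)$ for $(W:W)$. The arcs of $A$ entering and leaving $v$ form the sets $\delta^-(v)$ and $\delta^+(v)$. For a vector $x$ and an arc set $Y$, put $x(Y):=\sum_{e\in Y}x_e$. As in [1], $\Phi[W]$ stands for an arbitrary ordering of $W$. A *minimal equation system* is a linearly independent system of equations that defines the affine hull. We set $\dim(\emptyset):=-1$.

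All paths are simple. The earliest starting times along $P=(v_1,\dots,v_h)$ are

$$\tau_1:=r_{v_1},\qquad \tau_l:=\max\{\tau_{l-1}+\vartheta_{v_{l-1}v_l},\,r_{v_l}\}\quad(l=2,\dots,h),$$

and $\vartheta(P):=\tau_h$. We call $P$ *punctual* if $\tau_l\le d_{v_l}$ for all $l$. Thus, a Hamiltonian path is feasible exactly when it is punctual. A node is *final* if some feasible Hamiltonian path ends in it.

Put

$$T:=\{v\in V\mid d_v<+\infty\},\qquad U:=V\setminus T,\qquad k:=|T|.$$

The nodes of $U$ are called *free*, although they may have release dates. We assume $k\ge1$ throughout, since otherwise every Hamiltonian path is feasible.

**Lemma (2.1).** *A punctual path stays punctual when*

(*i*) *a free node not on the path is appended to it, or*

(*ii*) *a node is deleted from it, provided that* (1.1) *holds.*

**Proof.** Part (*i*) is clear. In (*ii*), the successor of the deleted node starts no later than before. This follows from (1.1) if the deleted node is an inner node, and otherwise the successor now starts at its release date. The recursion is monotone, so no later node is delayed. ∎

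Let $\Pi$ be the set of punctual orderings of $T$, and let $Z\subseteq T$ be the set of their last nodes. Under (1.1), Lemma 2.1 shows that $P_{TW}\ne\emptyset$ if and only if $\Pi\ne\emptyset$.

To record the first node of a path, we add a node $0$, put $\hat A:=A\cup(0:V)$, and use the abbreviations

$$x_{0j}:=1-x(\delta^-(j)),\qquad j\in V. \tag{2.2}$$

They extend the characteristic vector of a Hamiltonian path $P$ to that of $(0,P)$. For coefficients $a$ on a subset of $\hat A$, the sum $ax:=\sum_e a_ex_e$ is then an affine function on $\mathbb R^A$.

Suppose that one arc of $\hat A$ entering each node of $V$ is selected. By (2.2), each selected variable equals 1 minus the sum of the other variables with the same head. Hence, the $|A|$ unselected variables form an affine coordinate system of $\mathbb R^A$.

With $T_0:=T\cup\{0\}$, the set $\hat A\setminus A(U)$ splits into

$$K:=(T_0:T),\qquad I:=(T_0:U),\qquad O:=(U:T).$$

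We put $B:=I\cup O$ and note that $|K|=k^2$. For $\pi\in\Pi$, let $K(\pi)$ be the set of the $k$ arcs of $(0,\pi)$. If $\Pi\neq\emptyset$, we fix some $\pi^\circ\in\Pi$ and put $R:=K(\pi^\circ)$.

The next lemma is a form of the classical description of the affine hull of the ATSP polytope (see [9]).

**Lemma (2.3).** *Let $W\subseteq V$, $|W|\ge2$, and $s\notin W$. Let $a$ be a weight vector on $(s:W)\cup A(W)$ that vanishes on a Hamiltonian circuit $\Gamma$ of $W$. If all paths $(s,\Phi[W])$ have the same weight $c$, then $a=c$ on $(s:W)$ and $a=0$ on $A(W)$.*

**Proof.** Going from $s$ to $j$ and then along $\Gamma$ gives $a_{sj}=c$. Hence, every Hamiltonian path of $W$ has weight 0. For any Hamiltonian circuit $\Gamma'$ of $W$, this gives $a_e=a(\Gamma')$ for all $e\in\Gamma'$. Summing over $e$ yields $a(\Gamma')=|W|\,a(\Gamma')$, so $a$ vanishes on $\Gamma'$. Every arc of $A(W)$ lies on such a circuit. ∎

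The following normal form does not require (1.1).

**Lemma (2.4).** *Let $\Pi\ne\emptyset$ and $|U|\ge2$. Every affine function $f$ on $\mathbb R^A$ that vanishes on $P_{TW}$ can be written as*

$$f(x)=ax+\sum_{z\in Z}c_z\big(x(\delta^+(z))-1\big),\qquad a\in\mathbb R^{K\cup B},\quad a=0\text{ on }R\cup(Z:U). \tag{2.5}$$

*An expression of this form is identically zero on $\mathbb R^A$ only if $a=0$ and $c=0$.*

**Proof.** Fix a Hamiltonian circuit $\Gamma$ of $U$. By (2.2), we can write $f(x)=a'x-\alpha'$ with $a'\in\mathbb R^{\hat A}$ vanishing on $\Gamma$. Let $z\in Z$ be the last node of $\pi\in\Pi$. All paths $(\pi,\Phi[U])$ are feasible. By Lemma 2.3, $a'$ vanishes on $A(U)$ and has a constant value $c_z$ on $(z:U)$.

Subtract $\sum_{z\in Z}c_z(x(\delta^+(z))-1)$ from $f$. The remainder has zero coefficients on $A(U)\cup(Z:U)$. Now eliminate the variables of $R$ by (2.2), which changes only the constant term and the coefficients of arcs with head in $T$. The remainder becomes $ax-\alpha$ with $a$ as in (2.5). Evaluating $f$ at $(\pi^\circ,\Phi[U])$ gives $\alpha=0$.

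For the second claim, use the affine coordinates $x_e$, $e\in\hat A\setminus(R\cup\Gamma)$. For $z\in Z$ and $j\in U$, the coordinate $x_{zj}$ has coefficient $c_z$ in (2.5), so $c=0$. What is left is a combination of distinct coordinates, so $a=0$. ∎

## 3. POLYHEDRAL ANALYSIS

Throughout this section, (1.1) holds, $P_{TW}\ne\emptyset$, and $|U|\ge3$.

Let $(s,t)\in K$ and $i,j\in U$, where $i=j$ is allowed. We call $(s,i,j,t)$ a *detour* if some $\pi\in\Pi$ with $(s,t)\in K(\pi)$ stays punctual when $i,j$ are inserted, in this order, immediately before $t$. If $i=j$, the node is inserted once.

The *feasibility graph* $G_F$ is the undirected bipartite graph with node set $B=I\cup O$ that has an edge joining $(s,i)$ and $(j,t)$ for every detour $(s,i,j,t)$. Let $S_1,\dots,S_m$ be those connected components of $G_F$ that contain no element of $(Z:U)$. Isolated nodes count as components.

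Let $N$ be the linear space of all $a\in\mathbb R^{K\cup B}$ with

$$a_e=0\qquad\text{for all } e\in R\cup(Z:U), \tag{3.1}$$

$$a(K(\pi))=0\qquad\text{for all }\pi\in\Pi, \tag{3.2}$$

$$a_{si}+a_{jt}=a_{st}\qquad\text{for all detours }(s,i,j,t). \tag{3.3}$$

Take as *roots* all elements of $(Z:U)$ and one element of each $S_h$. Choose a spanning forest of $G_F$ with exactly one root in each tree. Every $b\in\mathbb R^K$ has a unique extension $\hat b\in\mathbb R^{K\cup B}$ that vanishes on the roots and satisfies (3.3) on the edges of the forest. It is found by working outward from the roots, and it depends linearly on $b$. Put

$$C:=\{b\in\mathbb R^K\mid \hat b\in N\},\qquad \kappa:=\dim C,$$

and let $b^1,\dots,b^\kappa$ be a basis of $C$. The members of $C$ vanish on $R$. Thus, $\kappa$ is the nullity of a linear system in $k(k-1)$ unknowns, however large $n$ is. Finally, let $\mu$ be the number of nodes of $Z$ that are not final.

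Our system consists of three families:

$$x(\delta^+(z))=1\qquad\text{for all }z\in Z\text{ that are not final}, \tag{3.4}$$

$$x(S_h\cap I)-x(S_h\cap O)=0\qquad\text{for } h=1,\dots,m, \tag{3.5}$$

$$\hat b^{\,l}x=0\qquad\text{for } l=1,\dots,\kappa. \tag{3.6}$$

Let $\sigma^h\in\mathbb R^{K\cup B}$ be the coefficient vector of (3.5).

**Lemma (3.7).** *The vectors $\sigma^1,\dots,\sigma^m,\hat b^1,\dots,\hat b^\kappa$ form a basis of $N$.*

**Proof.** The vector $\sigma^h$ vanishes on $K\cup(Z:U)$, and its values at the two ends of any edge of $G_F$ add up to 0. So $\sigma^h\in N$, and $\hat b^l\in N$ by definition.

Given $a\in N$, subtract multiples of the $\sigma^h$ so that the result $a'\in N$ vanishes on all roots. Then $a'=\hat b$, where $b$ is the restriction of $a'$ to $K$, and hence $b\in C$. This shows that the vectors span $N$.

In a vanishing linear combination, restriction to $K$ shows that the $\hat b^l$ have zero multipliers. So do the $\sigma^h$, because their supports are nonempty and disjoint. ∎

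**Lemma (3.8).** *Every point of $P_{TW}$ satisfies* (3.4)–(3.6).

**Proof.** This is clear for (3.4). Let $x$ be the characteristic vector of a feasible Hamiltonian path $P$, and let $\pi$ be the order in which $P$ visits $T$. By Lemma 2.1(*ii*), $\pi\in\Pi$, so the last node $z$ of $\pi$ lies in $Z$.

The path $(0,P)$ arises from $(0,\pi)$ in two steps. Some arcs $(s,t)$ are replaced by subpaths $(s,i,\dots,j,t)$ whose inner nodes are free, and the remaining free nodes, if any, are appended after $z$. Let $D(P)$ be the set of quadruples $(s,i,j,t)$ occurring in the first step. Each of them is a detour, as one sees by deleting from $P$ all free nodes other than $i$ and $j$.

For every $a\in\mathbb R^{K\cup B}$ that vanishes on $(Z:U)$, we have

$$ax=a(K(\pi))+\sum_{(s,i,j,t)\in D(P)}(a_{si}+a_{jt}-a_{st}). \tag{3.9}$$

Hence, $ax=0$ for all $a\in N$. By Lemma 3.7, this covers (3.5) and (3.6). ∎

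**Lemma (3.10).** *The system* (3.4)–(3.6) *has rank $m+\kappa+\mu$.*

**Proof.** The system has a solution. A linear dependence would therefore give a nontrivial combination of the affine functions $x(\delta^+(z))-1$, $\sigma^hx$, and $\hat b^lx$ that is identically zero. Such a combination has the form (2.5). By Lemmas 2.4 and 3.7, all its multipliers vanish. ∎

**Theorem (3.11).** *Let an ATSP-TW instance satisfy* (1.1) *and have $k$ finite deadlines, where $1\le k\le n-3$, and arbitrary release dates. If $P_{TW}\neq\emptyset$, then* (3.4)–(3.6) *is a minimal equation system for $P_{TW}$, and*

$$\dim(P_{TW})=|A|-(m+\kappa+\mu).$$

**Proof.** In view of Lemmas 3.8 and 3.10, it remains to show that every valid equation $f(x)=0$ is a combination of (3.4)–(3.6). Write $f$ in the form (2.5), so that $a$ satisfies (3.1). If a feasible Hamiltonian path ends in a free node, the sum over $Z$ in (2.5) vanishes, and so its characteristic vector satisfies $ax=0$. We evaluate $f$ on three kinds of paths.

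A. For $\pi\in\Pi$, the path $(\pi,\Phi[U])$ is feasible and ends in a free node. By (3.9), $a(K(\pi))=0$. This is (3.2).

B. Let $(s,i,j,t)$ be a detour. Take the punctual ordering of $T\cup\{i,j\}$ from its definition and append the other free nodes. The resulting Hamiltonian path $P$ is feasible, and it ends in a free node because $|U|\ge3$. Since $D(P)=\{(s,i,j,t)\}$, equations (3.9) and (3.2) give (3.3).

Thus, $a\in N$. By Lemma 3.7, $ax=0$ is a combination of (3.5) and (3.6), and in particular it holds on all of $P_{TW}$.

C. Let $z\in Z$ be final. On a feasible Hamiltonian path ending in $z$, the function $f$ takes the value $-c_z$. Hence, $c_z=0$, and the sum over $Z$ in (2.5) involves only the equations (3.4). ∎

In two cases, which include all instances of the theorem with $k\le2$, the family (3.6) can be written down at once.

**Corollary (3.12).** *Under the assumptions of Theorem* 3.11, *the following hold.*

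(*a*) *If $|\Pi|=1$, for example if the bounded windows are pairwise disjoint, then $\kappa=k(k-1)$ and* (3.6) *can be taken to be $x_e=0$ for $e\in K\setminus R$.*

(*b*) *If $k\ge2$ and every ordering of $T$ is punctual, then $\kappa=1$ and* (3.6) *can be replaced by $x(A)=n-1$.*

*In particular, $\dim(P_{TW})=|A|-(m+\mu+3-|\Pi|)$ for two finite deadlines.*

**Proof.** (*a*) Every detour has $(s,t)\in R$. If $b\in\mathbb R^K$ vanishes on $R$, then $\hat b$ therefore vanishes on $B$ and lies in $N$.

(*b*) Fix a Hamiltonian circuit $\Gamma_T$ of $T$. Given $b\in C$, let $\beta_t$ be the value of $b$ on the arc of $\Gamma_T$ entering $t$. By (3.2), Lemma 2.3 applies to the weights $b_{st}-\beta_t$ and the paths $(0,\Phi[T])$. It gives $b_{st}=\beta_t$ on $A(T)$ and $b_{0t}=\beta_t+\lambda$ for some constant $\lambda$. Since $b$ vanishes on $R$, the number $\lambda$ determines all $\beta_t$. Hence, $\kappa\le1$.

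The union of $\Gamma_T$ and a Hamiltonian circuit of $U$ satisfies (3.4) and (3.5) but has $n$ arcs. So the valid equation $x(A)=n-1$ is independent of (3.4) and (3.5), and the claim follows. ∎

Let us compare this with [1]. If $T=\{1\}$, then $\kappa=0$. Let $Q$ be the set of free nodes $j$ for which $(j,1)$ is not punctual. For $j\in Q$, both $(0,j)$ and $(j,1)$ are isolated in $G_F$, and for the other free nodes they are adjacent. Deleting $(1:U)$ and identifying each $(0,j)$ with $(j,1)$ produces the feasibility graph of [1]. Our $m$ is therefore the quantity $|Q|+m$ of that paper.

The formula can fail with only two free nodes. Take $V=\{1,2,3\}$, $T=\{1\}$, zero release dates, $d_1=2$, $\vartheta_{32}=2$, and all other delays equal to 1. The formula would give dimension 5, but there are only five feasible Hamiltonian paths.

The term $\kappa$ can encode the dimension of an arbitrary nonempty face $F$ of the Hamiltonian path polytope on $T$. Let $F$ be defined by a valid integer inequality $gx\ge g_0$, and put $M:=3\max_e|g_e|$. Use the delays $M+g_e$ on $A(T)$ and $M$ elsewhere; they satisfy (1.1). Give all nodes of $T$ the window $[0,\,g_0+(k-1)M]$, and release the free nodes after it closes. Then $\Pi$ is the vertex set of $F$ and there are no detours, so $\kappa=k(k-1)-\dim F$.

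## 4. COMPUTING THE DIMENSION

The *overlap* $\omega$ of an instance is the largest number of windows $[r_t,d_t]$, $t\in T$, that contain a common point. Clearly, $\omega\le k$. We write "poly" for a polynomial in the input length that does not depend on $k$ or $\omega$.

### 4.1. An Algorithm

The set $\Pi$ can be exponentially large even when $\omega=2$, so we must avoid listing it. We combine three known devices: dynamic programming over subsets [10], the elimination of states by time windows [6], and the replacement of a set of partial solutions by a minimum-weight basis, as in the rank-based approach of Bodlaender et al. [5]. Let $\chi(P)\in\mathbb R^{\hat A}$ denote the characteristic vector of $(0,P)$.

**Lemma (4.1).** *Let $T\subseteq W\subseteq V$ with $|W\setminus T|\le2$, and let $Y\subseteq\hat A$. Let $\mathcal H$ be the set of punctual orderings $P$ of $W$ for which $(0,P)$ uses only arcs of $Y$. In time $2^\omega\,\mathrm{poly}$, one can find members of $\mathcal H$ whose vectors form a basis of the linear span of $\{\chi(P)\mid P\in\mathcal H\}$.*

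**Proof.** Call $X\subseteq W$ *regular* if, for some integer $\tau\ge0$,

$$\{t\in T\mid d_t<\tau\}\ \subseteq\ X\cap T\ \subseteq\ \{t\in T\mid r_t\le\tau\}.$$

The two bounding sets change only at the values $r_t$ and $d_t+1$, and they differ in at most $\omega$ nodes. Hence, there are at most $4(2k+1)2^\omega$ regular sets, and they can be listed within the time bound. Starting times never decrease along a path. So every initial segment $P'$ of a member of $\mathcal H$ has a regular node set, with $\tau=\vartheta(P')$.

For regular $X$ and $v\in X$, let $\mathcal H(X,v)$ consist of the punctual orderings $P$ of $X$ ending in $v$ such that $(0,P)$ uses only arcs of $Y$ and every nonempty initial segment of $P$ has a regular node set. By induction on $|X|$, we compute a list $L(X,v)\subseteq\mathcal H(X,v)$ with linearly independent vectors and the following property:

> For each $P\in\mathcal H(X,v)$, the vector $\chi(P)$ is spanned by the vectors $\chi(P')$ with $P'\in L(X,v)$ and $\vartheta(P')\le\vartheta(P)$.

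The case $|X|=1$ is trivial. For $|X|\ge2$, the *candidates* are the paths $(P',v)\in\mathcal H(X,v)$ with $P'$ in one of the lists $L(X\setminus\{v\},v')$. Scan them by nondecreasing value of $\vartheta$, and keep a candidate if its vector is independent of those already kept.

To verify the property, let $(P,v)\in\mathcal H(X,v)$, where $P$ ends in $v'$. By induction, $\chi(P)=\sum_l\lambda_l\chi(P_l)$ with $P_l\in L(X\setminus\{v\},v')$ and $\vartheta(P_l)\le\vartheta(P)$. All these vectors have coordinate sum $|X|-1$, so $\sum_l\lambda_l=1$. Adding the arc $(v',v)$ therefore gives

$$\chi(P,v)=\sum_l\lambda_l\,\chi(P_l,v).$$

By monotonicity, $\vartheta(P_l,v)\le\vartheta(P,v)$, so each $(P_l,v)$ is a candidate. Its vector is spanned by those of kept candidates with no larger value of $\vartheta$. This proves the property.

Each list has at most $|\hat A|=n^2$ members, so each pair $(X,v)$ takes polynomial time. Finally, extract a basis from the union of the lists $L(W,v)$. ∎

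**Theorem (4.2).** *For any instance satisfying* (1.1), *one can decide in time $2^\omega\,\mathrm{poly}$ whether $P_{TW}$ is empty. If it is not, one can compute within the same time a system of equations and a set $Z'$ of at most $\omega$ nodes with the following property: adding $x(\delta^+(z))=1$ for each $z\in Z'$ that is not final yields a minimal equation system for $P_{TW}$.*

**Proof.** Apply Lemma 4.1 with $W=T$ and $Y=\hat A$. This decides whether $\Pi$ is empty. If it is not, we obtain $\pi^\circ$ and at most $k^2$ of the conditions (3.2) that imply all the others.

If $|U|\le2$, apply the lemma with $W=V$ and $Y=\hat A$. All vectors $\chi(P)$ have coordinate sum $n$, so the basis found is an affine basis of $P_{TW}$. Gaussian elimination gives a minimal equation system, and we take $Z':=\emptyset$.

Now let $|U|\ge3$. To test whether $z\in Z$, apply the lemma with $W=T$ and forbid the arcs leaving $z$. To test whether $(s,i,j,t)$ is a detour, take $W=T\cup\{i,j\}$. Allow $i$ to be entered only from $s$, allow $t$ to be entered only from $j$, and, if $i\ne j$, allow $j$ to be entered only from $i$. By Lemma 2.1(*ii*), the quadruple is a detour exactly when $\mathcal H\ne\emptyset$.

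After $O(n^4)$ such tests, we know $G_F$. A graph search and Gaussian elimination then give (3.5) and (3.6). Take $Z':=Z$ and apply Theorem 3.11.

It remains to bound $|Z|$. If $z$ is the last node of $\pi\in\Pi$, then

$$r_z\le\max_{t\in T}r_t\le\vartheta(\pi)\le d_z.$$

So the windows of the nodes of $Z$ have a common point, and $|Z|\le\omega$. ∎

Whether a node is final is a question in $\mathcal{NP}$. Hence, at most $\omega$ nonadaptive queries to an $\mathcal{NP}$ oracle complete the computation.

### 4.2. A Matching Hardness Result

The queries left open by Theorem 4.2 can encode unrelated hard problems, even when all delays are 1 or 2.

**Theorem (4.3).** *Given $k\ge1$ Boolean formulas, one can construct in polynomial time an ATSP-TW instance with exactly $k$ active windows, zero release dates, deadlines below $2n$, and delays in $\{1,2\}$, such that*

$$\dim(P_{TW})=|A|-1-q,$$

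*where $q$ is the number of unsatisfiable formulas.*

**Proof.** Papadimitriou and Steiglitz [13] proved that it is $\mathcal{NP}$-complete to decide whether a graph, given together with a Hamiltonian path $(v_1,\dots,v_p)$, has a Hamiltonian circuit. Transform each formula into such a graph with $p\ge3$. Replace each edge by two opposite arcs, add a node $v'$, and redirect to $v'$ all arcs entering $v_1$. The resulting digraph has a Hamiltonian path if and only if the formula is satisfiable. In any case, it is covered by the two paths $(v_1,\dots,v_p)$ and $(v')$.

Let $H$ be the disjoint union of these $k$ digraphs, and let $U$ be its node set. The least number of node-disjoint paths covering $H$ is $k+q$. Add the nodes $T=\{1,\dots,k\}$, put $n:=|U|+k$, and set

- $r_v:=0$ for all nodes $v$;
- $d_z:=n-2+z$ for $z\in T$, and $d_j:=+\infty$ for $j\in U$;
- $\vartheta_e:=2$ if $e\in A(U)$ is not an arc of $H$, and $\vartheta_e:=1$ otherwise.

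These delays satisfy (1.1). Any ordering of $T\cup\{i,j\}$ has total delay at most $k+2\le n-1$ and is therefore punctual. Thus, $Z=T$ and every quadruple $(s,i,j,t)$ with $(s,t)\in K$ and $i,j\in U$ is a detour. For $k=1$, this gives $m=1$ and $\kappa=0$. For $k\ge2$, every component of $G_F$ meets $(T:U)$, so $m=0$, and $\kappa=1$ by Corollary 3.12. In both cases, $\dim(P_{TW})=|A|-1-\mu$.

Consider a Hamiltonian path that ends in $z\in T$ and has $g$ arcs of delay 2. Removing these arcs and the nodes of $T$ leaves at most $g+k$ paths, which cover $H$. So $g\ge q$, and $z$ starts no earlier than $n-1+q$. Hence, no node $z\le q$ is final.

Conversely, let $z>q$. Concatenate $k+q$ disjoint paths covering $H$, place the nodes of $T\setminus\{z\}$ at the first $k-1$ junctions, and append $z$. The nodes of $T\setminus\{z\}$ are preceded only by arcs of delay 1, so they start by time $n-2$. Node $z$ starts by time $n-1+q\le d_z$. Hence, $z$ is final, and $\mu=q$. ∎

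For $k=1$, this gives the hardness result of [1]. For larger $k$, it also classifies the following problem.

PROBLEM "EXACT DIMENSION($k$)":

INSTANCE: An ATSP-TW instance satisfying (1.1) with overlap at most $k$, and an integer $\Delta$.

QUESTION: Is $\dim(P_{TW})=\Delta$?

We use two known results. First, suppose that for some fixed $k$ a polynomial algorithm, given any $k$ formulas, outputs a vector in $\{0,1\}^k$ different from the vector that records which of them are satisfiable. Then $\mathcal P=\mathcal{NP}$ [4, 12]. Second, deciding whether a formula $\varphi$ is satisfiable while a formula $\psi$ is not is complete for $\mathcal D^P$, the class of differences of two $\mathcal{NP}$ languages [14].

**Corollary (4.4).** *Fix $k\ge1$, and consider the instances satisfying* (1.1) *with overlap at most $k$.*

(*a*) *A list of $k+1$ integers containing $\dim(P_{TW})$ can be computed in polynomial time. A list of $k$ such integers cannot, unless $\mathcal P=\mathcal{NP}$.*

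(*b*) *For $k\ge2$, EXACT DIMENSION($k$) is $\mathcal D^P$-complete.*

*Both hardness statements hold even if only $k$ windows are active and the data are written in unary.*

**Proof.** For nonempty $P_{TW}$, Theorem 4.2 gives in polynomial time an integer $\Delta_0$ and a set $Z'$ with $|Z'|\le k$ such that $\dim(P_{TW})$ equals $\Delta_0$ plus the number of final nodes in $Z'$. This yields the list of $k+1$ integers. It also shows that "$\dim(P_{TW})\ge\Delta$" is in $\mathcal{NP}$, so the problem in (*b*) lies in $\mathcal D^P$.

On the instances of Theorem 4.3, a list of $k$ integers excludes some value of $q$ in $\{0,\dots,k\}$. It therefore excludes every satisfiability vector with that number of zeros, and the first result above gives $\mathcal P=\mathcal{NP}$.

For the hardness in (*b*), let $\varphi$ and $\psi$ have disjoint sets of variables. Apply Theorem 4.3 to $\varphi$, $\varphi\wedge\psi$, and $k-2$ unsatisfiable formulas. Then $q=k-1$ if and only if $\varphi$ is satisfiable and $\psi$ is not. ∎

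### 4.3. Delays Violating the Triangle Inequality

With one deadline, the affine hull can still be determined when (1.1) fails. Let $T=\{1\}$. Let $E_0$ be the set of pairs $(i,j)\in U\times U$ for which there is a punctual path $(i,\dots,j,1)$ that is not Hamiltonian; for $i=j$, this means the path $(i,1)$. Let $E_1$ be the set of pairs for which there is such a path that is Hamiltonian.

**Theorem (4.5).** *Let $T=\{1\}$ and $n\ge3$, with arbitrary nonnegative delays. The equations valid for $P_{TW}$ are exactly those of the form*

$$\sum_{i\in U}a_{0i}x_{0i}+\sum_{j\in U}a_{j1}x_{j1}+c\,\big(x(\delta^+(1))-1\big)=0,$$

*where $a_{0i}+a_{j1}=0$ for all $(i,j)\in E_0$ and $a_{0i}+a_{j1}=c$ for all $(i,j)\in E_1$. A minimal equation system can be computed in polynomial time with one $\mathcal{NP}$ query.*

**Proof.** Here $Z=\{1\}$ and $K=R$, so Lemma 2.4 puts every valid equation in the displayed form, with unique coefficients. On a path starting at node 1, the left-hand side is 0. On a path starting with $(i,\dots,j,1)$, it is $a_{0i}+a_{j1}-c$ if node 1 is last, and $a_{0i}+a_{j1}$ otherwise. Together with Lemma 2.1(*i*), this proves the first claim.

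The least value of $\vartheta(P)$ over the paths $P$ from $i$ to $j$ within a given node set can be found by Dijkstra's algorithm, since the update $\tau\mapsto\max\{\tau+\vartheta_{vw},r_w\}$ is monotone and never decreases $\tau$. We have $(i,j)\in E_0\cup E_1$ exactly when this value, taken within $U$, is at most $d_1-\vartheta_{j1}$. We have $(i,j)\in E_0$ exactly when the same holds within $U\setminus\{v\}$ for some $v\in U\setminus\{i,j\}$.

Thus, $E_0$ and $E_1\setminus E_0$ can be found in polynomial time. Given the conditions for $E_0$, a pair in $E_0\cap E_1$ adds only the condition $c=0$, and one $\mathcal{NP}$ query tells whether such a pair exists. A basis of the solutions $(a,c)$ gives a minimal equation system. ∎

With two deadlines, the triangle inequality becomes essential. Under (1.1), Corollary 4.4 and its proof locate the dimension among three consecutive integers in polynomial time. Without it, we have the following result.

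**Theorem (4.6).** *Unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm estimates $\dim(P_{TW})$ with additive error at most $n/3$ on all feasible instances with two active windows and delays in $\{0,1,2\}$.*

**Proof.** Given a digraph $H$ and four distinct nodes $s_1,t_1,s_2,t_2$, it is $\mathcal{NP}$-complete to decide whether $H$ has node-disjoint paths $P_1$ from $s_1$ to $t_1$ and $P_2$ from $s_2$ to $t_2$ (Fortune et al. [8]). Let $H$ have $p\ge4$ nodes. Add a set $Y$ of $20p$ nodes and two further nodes 1 and 2, so that $n=21p+2$. Set

- all release dates to 0, $d_1:=0$, $d_2:=1$, and all other deadlines to $+\infty$;
- the delay to 0 on the arcs of $H$, on $(Y:s_1)$, and on $(t_1,1)$, $(1,s_2)$, and $(2,1)$;
- the delay to 1 on $(t_2,2)$, and to 2 on all remaining arcs.

Then $\Pi=\{(2,1)\}$ and $Z=\{1\}$. The instance is feasible, and Lemma 2.4 applies. The equations $x_{y1}=0$ and $x_{y2}=0$ are valid for all $y\in Y$.

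Suppose that a feasible Hamiltonian path starts at $y\in Y$. Node 2 then starts at time 1, so it comes after node 1, and no arc of delay 2 precedes it. The path must begin with $(y,P_1,1,P_2,2)$ for disjoint paths $P_1,P_2$ as above. If there are no such paths, the equations $x_{0y}=0$, $y\in Y$, are therefore valid as well. These $60p$ equations are independent by Lemma 2.4, so

$$\dim(P_{TW})\le|A|-60p.$$

Now suppose that $P_1$ and $P_2$ exist. The form (2.5) has $84p+3$ parameters: $c_1$, two coefficients on $K\setminus R$, and four coefficients for each of the $21p$ free nodes. In a valid equation, the feasible paths $(1,P_2,2,y,\dots)$ force $a_{2y}$ to be the same for all $y\in Y$. The feasible paths $(y,P_1,1,P_2,2,y',\dots)$, with $y'\in Y\setminus\{y\}$, then force $a_{0y}$ to be the same for all $y\in Y$. These are $2(20p-1)$ independent conditions, so

$$\dim(P_{TW})\ge|A|-(44p+5).$$

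The two bounds differ by $16p-5$, which exceeds $2n/3$ for $p\ge4$. An estimate with error at most $n/3$ would thus tell the two cases apart. ∎

## 5. CONCLUSIONS

When the triangle inequality holds and at least three nodes have no deadline, two kinds of information determine the affine hull of $P_{TW}$. The first is the set of punctual orderings of the nodes with deadlines and at most two further nodes. The second is the set of nodes with deadlines that can end a feasible Hamiltonian path. For bounded overlap, the first can be processed in polynomial time, and the second accounts for all of the hardness. Without the triangle inequality, a similar description holds for one deadline, but with two deadlines the dimension is hard even to estimate.

The proof of Theorem 3.11 uses time windows only through Lemma 2.1. It therefore applies to any notion of punctuality that is preserved by deleting nodes and by appending free nodes. We have not studied facets. The system (3.4)–(3.6) provides the equations needed to decide, for the instances covered here, which of the inequalities of [1] define facets of $P_{TW}$.

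## REFERENCES

[1] N. Ascheuer, M. Fischetti, and M. Grötschel, A polyhedral study of the asymmetric traveling salesman problem with time windows, Networks 36 (2000), 69–79.

[2] N. Ascheuer, M. Fischetti, and M. Grötschel, Solving the asymmetric travelling salesman problem with time windows by branch-and-cut, Math Program 90 (2001), 475–506.

[3] E. Balas, M. Fischetti, and W.R. Pulleyblank, The precedence-constrained asymmetric traveling salesman polytope, Math Program 68 (1995), 241–265.

[4] R. Beigel, M. Kummer, and F. Stephan, Approximable sets, Inform Comput 120 (1995), 304–314.

[5] H.L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof, Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth, Inform Comput 243 (2015), 86–111.

[6] Y. Dumas, J. Desrosiers, E. Gelinas, and M.M. Solomon, An optimal algorithm for the traveling salesman problem with time windows, Oper Res 43 (1995), 367–371.

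[7] J. Edmonds, L. Lovász, and W.R. Pulleyblank, Brick decompositions and the matching rank of graphs, Combinatorica 2 (1982), 247–274.

[8] S. Fortune, J. Hopcroft, and J. Wyllie, The directed subgraph homeomorphism problem, Theoret Comput Sci 10 (1980), 111–121.

[9] M. Grötschel and M.W. Padberg, "Polyhedral theory," The traveling salesman problem, E.L. Lawler, J.K. Lenstra, A.H.G. Rinnooy Kan, and D.B. Shmoys (Editors), Wiley, New York, 1985.

[10] M. Held and R.M. Karp, A dynamic programming approach to sequencing problems, J Soc Indust Appl Math 10 (1962), 196–210.

[11] B. Kallehauge, N. Boland, and O.B.G. Madsen, Path inequalities for the vehicle routing problem with time windows, Networks 49 (2007), 273–293.

[12] M. Ogihara, Polynomial-time membership comparable sets, SIAM J Comput 24 (1995), 1068–1081.

[13] C.H. Papadimitriou and K. Steiglitz, On the complexity of local search for the traveling salesman problem, SIAM J Comput 6 (1977), 76–83.

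[14] C.H. Papadimitriou and M. Yannakakis, The complexity of facets (and some facets of complexity), J Comput Syst Sci 28 (1984), 244–259.

[15] M.W.P. Savelsbergh, Local search in routing problems with time windows, Ann Oper Res 4 (1985), 285–305.

[16] M. Walter, Face dimensions of general-purpose cutting planes for mixed-integer linear programs, arXiv:2011.06076, 2020.
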